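# Optimal Smoothed Distance Kernels for MMDs and Lattice Energies in Two More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical theory of Wasserstein gradient flows of maximum mean discrepancies (MMDs) does not cover the negative distance kernel $-\|x-y\|$ on $\mathbb R^d$. Rux, Quellmalz and Steidl therefore replaced it by a conditionally positive definite kernel with Lipschitz continuous gradient. We determine how accurate such a replacement can be. If the gradient is $L$-Lipschitz and bounded by one, then the worst-case error in the squared MMD, relative to the squared $L^2$ distance of the densities, is at least $\kappa_dL^{-(d+1)}$. This order is attained, whereas their construction has order $L^{-2}$. We relate the optimal constant $\kappa_d$ to the linear programming bound for the potential $1/\|x\|$ in $\mathbb R^{d+2}$. For $d=6$ and $d=22$, the $E_8$ and Leech lattices then give its exact value and an optimal kernel. For $d=1$, the body-centered cubic lattice shows that an explicit piecewise polynomial filter is within $1.4\%$ of the optimum. Finally, we prove that $\kappa_d^{1/(d+1)}\to\sqrt{8/\pi}$ as $d\to\infty$.

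## 1 Introduction

The negative distance kernel $K(x,y)=-\|x-y\|$ is a popular choice in generative modeling with MMDs, since it has no bandwidth and its kernel sums can be evaluated by slicing [9]. Its kink on the diagonal excludes it from the theory of MMD flows in [1], which requires a Lipschitz continuous gradient. Flows of nonsmooth kernels of this type were recently constructed under regularity assumptions on the measures [3, 19].

Rux, Quellmalz and Steidl [20] smoothed the kernel instead. They convolve the absolute value with a nonnegative, positive definite filter and carry the result to $\mathbb R^d$ by a Riemann–Liouville integral. They also show that two simpler candidates can fail to be conditionally positive definite, namely the Huber function and the radial extension of the smoothed absolute value.

Every smoothing trades accuracy against the Lipschitz constant $L$ of the gradient, which limits the step size of the Euler scheme. In convex optimization, this trade-off is classical [16]. There are also many smoothings that preserve positive definiteness, from the splittings of Ewald [7] and Hasimoto [8] to the truncated Riesz potentials in [10]. However, we know of no result on the best possible accuracy under this constraint.

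In this paper, we measure accuracy by the *bias* $B$, the best constant with which the squared $L^2$ distance of two densities bounds the change in their squared MMD. We study the infimum $\kappa_d$ of the scale invariant product $BL^{d+1}$ over a class that contains the kernels of [20] and requires neither radial symmetry nor concavity. Our main results are the following.

- Each lattice $\Lambda\subset\mathbb R^{d+2}$ of covolume one whose Epstein zeta function satisfies $\zeta_\Lambda(1)<0$ gives the lower bound
$$\kappa_d\ge\frac{(d+1)^{d+1}}{2\pi(d+2)^{d+2}}\,|\zeta_\Lambda(1)|^{d+2}.$$
For $d=6$ and $d=22$, equality holds with the $E_8$ and Leech lattices, and the infimum is attained.
- We have $0.5681<\kappa_1\le0.576$. This determines the accuracy of the best filter in the construction of [20] to within $1.4\%$, in all dimensions at once.
- We have $\kappa_d^{1/(d+1)}\to\sqrt{8/\pi}$, and concave radial kernels reach this limit.

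Several tools come from other fields. The step from dimension $d$ to $d+2$ is Matheron's *descente* [14]. The extremal problem to which it leads belongs to the theory of point charges in a neutralizing background, see Lieb and Narnhofer [12], and is a long-range version of the linear program of Cohn and Kumar [4]. Our optimal kernels are assembled from the auxiliary functions of Cohn, Kumar, Miller, Radchenko and Viazovska [5]. Their theorem was applied to long-range Riesz energies by Petrache and Serfaty [18].

In high dimensions, we adapt two ideas from OpenAI's determination of the asymptotic Cohn–Elkies and sign uncertainty constants [17, Ch. 1]. One is to estimate a Mellin transform by harmonic measure in a strip. The other is the deformation (6.3) of the Mellin transform of a Gaussian, including the form of its weight. Our problem calls for a nonintegrable spectral density in the lower bound, and for a function that is nonnegative everywhere together with its Fourier transform in the upper bound. We therefore give both arguments in full.

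Section 2 collects the facts we need on positive definite functions and lattices. Section 3 defines the bias and examines the kernels of [20]. In Section 4, we lift the problem to $\mathbb R^{d+2}$. The lattice bounds and their equality cases follow in Section 5, and the limit $d\to\infty$ in Section 6. The proofs are collected in Appendix A.

## 2 Preliminaries

We write $\hat f(\omega)=\int f(x)e^{-2\pi i\langle x,\omega\rangle}\,dx$ and $G_t(x):=e^{-\pi t\|x\|^2}$. Where no confusion can arise, a radial function and its profile share the same letter. Let $w_{d-1}=2\pi^{d/2}/\Gamma(\frac d2)$ be the area of $\mathbb S^{d-1}$. With $\xi$ uniformly distributed on $\mathbb S^{d-1}$, set
$$C_d:=\mathbb E|\xi_1|=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)},\qquad \Omega_d(r):=\mathbb E\cos(r\xi_1)=\Gamma(\tfrac d2)\big(\tfrac2r\big)^{\frac d2-1}J_{\frac d2-1}(r).$$
Then $\sqrt d\,C_d\to\sqrt{2/\pi}$ and $\Omega_d'(r)=-\frac rd\,\Omega_{d+2}(r)$. Away from the origin, the Fourier transform of $\|\cdot\|$ is $-k_d\|\omega\|^{-d-1}$ with $k_d:=(\pi^2w_{d-1}C_d)^{-1}$, see [23, Thm. 8.16].

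Positive definite functions are always assumed to be continuous. By Schoenberg's theorem [21], the radial ones on $\mathbb R^d$ are exactly the functions $\int\Omega_d(t\|\cdot\|)\,dm(t)$ with a finite positive measure $m$ on $[0,\infty)$. A continuous, even, real function $\Phi$ belongs to $\mathrm{CP}_1(\mathbb R^d)$ if $\sum_{j,k}a_ja_k\Phi(x_j-x_k)\ge0$ for all finite families of points $x_j$ and real numbers $a_j$ with $\sum_ja_j=0$.

**Theorem 2.1** (Lévy–Khintchine, see [2, §18]). *We have $-\Psi\in\mathrm{CP}_1(\mathbb R^d)$ if and only if*
$$\Psi(x)=\Psi(0)+\tfrac12\langle x,Ax\rangle+\int_{\mathbb R^d\setminus\{0\}}\big(1-\cos2\pi\langle x,\omega\rangle\big)\,d\lambda(\omega)\tag{2.1}$$
*with a symmetric positive semidefinite matrix $A$ and a symmetric positive measure $\lambda$ that integrates $\min(1,\|\omega\|^2)$. Both $A$ and $\lambda$ are unique.*

Let $L(\Psi)$ denote the Lipschitz constant of $\nabla\Psi$. We use the descente in the following form.

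**Lemma 2.2.** *Let $\Psi=\psi(\|\cdot\|)\in\mathcal C^1(\mathbb R^d)$. Then $-\Psi\in\mathrm{CP}_1(\mathbb R^d)$ and $L(\Psi)<\infty$ hold if and only if $h(r):=\psi'(r)/r$ extends to a radial positive definite function on $\mathbb R^{d+2}$. In this case,*
$$L(\Psi)=h(0)=\psi''(0)\ge\frac{4\pi^2}{d}\int\|\omega\|^2\,d\lambda(\omega).\tag{2.2}$$

Next, let $\Lambda\subset\mathbb R^n$, $n\ge3$, be a lattice of covolume one with dual lattice $\Lambda^*$. We define
$$T_\Lambda(t):=t^{-n/2}-\sum_{x\in\Lambda\setminus\{0\}}G_t(x),\qquad Z(\Lambda):=\int_0^\infty T_\Lambda(t)\,\frac{dt}{\sqrt t}.$$
By Poisson summation, $T_\Lambda(t)\to1$ as $t\to0$, so that $|T_\Lambda(t)|\le C_\Lambda(1+t)^{-n/2}$. Splitting the integral at $t=1$ gives the rapidly convergent expression
$$Z(\Lambda)=\frac{2n}{n-1}-\sum_{x\in\Lambda\setminus\{0\}}\int_1^\infty G_t(x)\,t^{-\frac12}\,dt-\sum_{y\in\Lambda^*\setminus\{0\}}\int_1^\infty G_t(y)\,t^{\frac{n-3}2}\,dt.\tag{2.3}$$
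This is the classical formula for $-\zeta_\Lambda(1)$, where $\zeta_\Lambda$ is the analytic continuation of $s\mapsto\sum_{x\in\Lambda\setminus\{0\}}\|x\|^{-s}$.

The lattice $E_8\subset\mathbb R^8$ and the Leech lattice $\Lambda_{24}\subset\mathbb R^{24}$ are self-dual and have the following property.

**Theorem 2.3** ([5, Sects. 1.3–1.5 and 6]). *Let $\Lambda$ be $E_8$ or $\Lambda_{24}$. For each $t>0$, there is a real radial Schwartz function $f_t$ such that $f_t\le G_t$ and $\hat f_t\ge0$ everywhere, while $f_t=G_t$ and $\hat f_t=0$ on $\Lambda\setminus\{0\}$.*

By [5, (1.5)], $f_t(x)$ is a convergent series of continuous functions of $(t,x)$. In particular, it is jointly measurable.

## 3 Bias of Smoothed Distance Kernels

We consider kernels $K(x,y)=-\Psi(x-y)$. Let $\mathcal A_d$ be the set of all $\Psi\in\mathcal C^1(\mathbb R^d)$ such that

- (A1) $-\Psi\in\mathrm{CP}_1(\mathbb R^d)$,
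- (A2) $L(\Psi)<\infty$,
- (A3) $\|\nabla\Psi(x)\|\le1$ for all $x$,
- (A4) $R:=\Psi-\|\cdot\|$ vanishes at infinity.

Condition (A3) says that smoothing does not increase the force between two particles. It makes $R$ nonincreasing along rays, so that $R\ge0$ by (A4). We define the *bias* by
$$B(\Psi):=\int_{\mathbb R^d}R(x)\,dx\in(0,\infty].$$
The rescaled function $\Psi_\varepsilon:=\varepsilon\Psi(\cdot/\varepsilon)\in\mathcal A_d$ has $L(\Psi_\varepsilon)=L(\Psi)/\varepsilon$ and $B(\Psi_\varepsilon)=\varepsilon^{d+1}B(\Psi)$. Hence the infimum of the bias at a given Lipschitz constant $L$ is $\kappa_dL^{-(d+1)}$, where
$$\kappa_d:=\inf_{\Psi\in\mathcal A_d}B(\Psi)\,L(\Psi)^{d+1}.$$
Averaging $\Psi$ over the orthogonal group preserves each of (A1)–(A4) and increases neither $L(\Psi)$ nor $\|R\|_{L^1}$. It therefore suffices to prove lower bounds for radial functions.

For probability measures $\mu,\nu$ with finite first moments, the squared MMD is
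$$\mathcal D^2_\Psi(\mu,\nu):=-\iint\Psi(x-y)\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$
We write $\mathcal D^2_{\rm ND}$ when $\Psi=\|\cdot\|$. The bias describes exactly how much the two differ.

**Proposition 3.1.** *Let $\Psi\in\mathcal A_d$. Then $B(\Psi)$ is the smallest constant in $[0,\infty]$ such that*
$$\big|\mathcal D^2_{\rm ND}(\mu,\nu)-\mathcal D^2_\Psi(\mu,\nu)\big|\le B(\Psi)\,\|\mu-\nu\|_{L^2}^2$$
*for all square integrable probability densities $\mu\ne\nu$ with finite first moments. If $B(\Psi)<\infty$, then every such pair satisfies*
$$\lim_{\varepsilon\to0}\varepsilon^{-(d+1)}\big(\mathcal D^2_{\rm ND}(\mu,\nu)-\mathcal D^2_{\Psi_\varepsilon}(\mu,\nu)\big)=B(\Psi)\,\|\mu-\nu\|_{L^2}^2.$$

The velocity fields of the two MMD flows differ by $\nabla(R*(\mu-\nu))$. Thus their difference is at most $B(\Psi)$ times the Lipschitz constant of $\mu-\nu$.

Now let $\mathcal U$ be the filter class of [20]. It consists of the even, continuous, compactly supported functions $u$ on $\mathbb R$ with $u\ge0$, $\hat u\ge0$ and $\int u=1$. Put $V(u):=\int t^2u(t)\,dt$. Normalized to slope one at infinity, the kernels of [20] correspond to
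$$\Psi^u(x):=C_d^{-1}\,\mathbb E\big[(\operatorname{abs}*u)(\langle x,\xi\rangle)\big],\qquad u\in\mathcal U.$$

**Proposition 3.2.** *For $u\in\mathcal U$, the following holds.*

*i) $\Psi^u\in\mathcal A_d$ and $L(\Psi^u)=2u(0)/(dC_d)$.*

*ii) If $d=1$, then $B(\Psi^u)=V(u)$.*

*iii) If $d\ge2$, then $\|x\|\,(\Psi^u(x)-\|x\|)\to\frac{d-1}2V(u)$ as $\|x\|\to\infty$, so that $B(\Psi^u)=\infty$. For bounded, compactly supported probability densities $\mu\ne\nu$ and $\varrho:=\mu-\nu$, we have*
$$\lim_{\varepsilon\to0}\varepsilon^{-2}\big(\mathcal D^2_{\rm ND}(\mu,\nu)-\mathcal D^2_{\Psi^u_\varepsilon}(\mu,\nu)\big)=\frac{d-1}2\,V(u)\iint\frac{\varrho(x)\varrho(y)}{\|x-y\|}\,dx\,dy>0.$$

Thus these kernels have an error of exact order $L^{-2}$, whichever filter is used.

## 4 Lifting to Dimension $d+2$

From now on, $n:=d+2$. Let $\mathcal H_n$ be the set of radial positive definite functions $h$ on $\mathbb R^n$ for which
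$$g:=\frac1{\|\cdot\|}-h\quad\text{is nonnegative and integrable.}$$

**Proposition 4.1.**

*i) If $\Psi=\psi(\|\cdot\|)\in\mathcal A_d$ has finite bias, then $h(r):=\psi'(r)/r$ belongs to $\mathcal H_n$ and*
$$L(\Psi)=h(0),\qquad 2\pi B(\Psi)=\int_{\mathbb R^n}g(x)\,dx.\tag{4.1}$$

*ii) Let $h\in\mathcal H_n$, and assume that $h\ge0$ or $d\ge6$. Then $\psi(r):=r+\int_r^\infty s\,g(s)\,ds$ defines a function $\Psi=\psi(\|\cdot\|)\in\mathcal A_d$ that satisfies (4.1).*

By [20, Lem. 4.1], the radial extension of $\operatorname{abs}*u$ can violate (A1). It becomes admissible, with finite bias, when the filter is positive definite in $d+2$ dimensions.

**Corollary 4.2.** *Let $u\ge0$ be an even function on $\mathbb R$ with $\int_{\mathbb R}u=1$, and assume that $u(\|\cdot\|)$ is positive definite and integrable on $\mathbb R^n$. Then $\Psi:=(\operatorname{abs}*u)(\|\cdot\|)$ is a convex element of $\mathcal A_d$ with*
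$$L(\Psi)=2u(0),\qquad B(\Psi)=\frac1{\pi(d+1)}\int_{\mathbb R^n}u(\|x\|)\,dx.$$

**Example 4.3.** The Gaussian filter $u(t)=e^{-\pi t^2}$ gives
$$\Psi^{\rm G}(x)=\|x\|\operatorname{erf}(\sqrt\pi\|x\|)+\tfrac1\pi e^{-\pi\|x\|^2},\qquad BL^{d+1}=\frac{2^{d+1}}{\pi(d+1)}.$$
In particular, $\kappa_d<\infty$. Here $h(r)=\operatorname{erf}(\sqrt\pi r)/r$ is the smooth part of Ewald's splitting [7].

**Remark 4.4.** Two further features of the kernels in [20] can be kept at no cost.

First, every radial $\Psi\in\mathcal A_d$ can be sliced. Its linear growth forces $A=0$ in (2.1), so that $\Psi(x)=\mathbb Ef(\langle x,\xi\rangle)$ with $f(s)=\Psi(0)+\int(1-\cos2\pi s\|\omega\|)\,d\lambda(\omega)$.

Second, the measure $\lambda$ of $\Psi^{\rm G}$ has a positive density, and $\mathcal D_\Psi^2=\int|\hat\mu-\hat\nu|^2d\lambda$. Convex combinations with a small weight on $\Psi^{\rm G}$ show that $\kappa_d$ does not change if the MMD is required to separate probability measures.

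## 5 Lattice Bounds

By (4.1), we have to make $h(0)$ and $\int g$ small at the same time. Every lattice in $\mathbb R^n$ limits how far this is possible. Set
$$\gamma_d:=\frac{(d+1)^{d+1}}{2\pi(d+2)^{d+2}}.$$

**Theorem 5.1.** *Let $\Lambda\subset\mathbb R^{d+2}$ be a lattice of covolume one. Then*
$$L(\Psi)+2\pi B(\Psi)\ge Z(\Lambda)\quad\text{for all }\Psi\in\mathcal A_d.\tag{5.1}$$
*If $Z(\Lambda)>0$, it follows that $\kappa_d\ge\gamma_d\,Z(\Lambda)^{d+2}$.*

### 5.1 Dimensions 6 and 22

**Theorem 5.2.** *Let $(d,\Lambda)$ be $(6,E_8)$ or $(22,\Lambda_{24})$. Then*
$$\kappa_d=\gamma_d\,Z(\Lambda)^{d+2}.$$
*The infimum is attained by the radial function $\Psi=\psi(\|\cdot\|)\in\mathcal A_d$ with*
$$\psi'(r)=r\int_0^\infty f_t(r)\,\frac{dt}{\sqrt t},$$
*where $f_t$ is the function from Theorem 2.3.*

In terms of the Riemann zeta function, $\zeta_{E_8}(s)=240\cdot2^{-s/2}\zeta(\frac s2)\zeta(\frac s2-3)$. This gives the closed form
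$$\kappa_6=\frac{7^7}{2\pi\,8^8}\Big(120\sqrt2\;\zeta(\tfrac12)\,\zeta(-\tfrac52)\Big)^8\approx3.078.$$
From (2.3), we find $Z(\Lambda_{24})\approx1.8327$ and $\kappa_{22}\approx5.14\cdot10^3$.

### 5.2 Dimension One and the Choice of the Filter

For $d=1$, the lifted problem concerns the Coulomb potential in $\mathbb R^3$. We use the body-centered cubic lattice, for which $Z(\Lambda_{\rm bcc})=2.8884\ldots$ by (2.3). This is minus twice the energy $-1.4442\ldots$ of the Wigner crystal, see [11]. For its optimality among lattices, see [15].

**Corollary 5.3.** *Every $u\in\mathcal U$ satisfies*
$$4u(0)^2\,V(u)\ge\kappa_1\ge\frac2{27\pi}Z(\Lambda_{\rm bcc})^3>0.5681.$$
*For $u_*:=k*k\in\mathcal U$ with $k(t):=\frac34(1-t^2)_+$, the left-hand side equals $\frac{72}{125}=0.576$.*

The function $k$ is the Epanechnikov kernel [6]. Under the lifting, $u_*$ corresponds to the interaction of two uniformly charged balls, which is the function used in [12].

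The corollary applies to the construction of [20] in every dimension. For $d\ge2$ and $L=L(\Psi^u)$, the coefficient in Proposition 3.2 iii) is
$$\frac{d-1}2\,V(u)=\frac{d-1}{2d^2C_d^2\,L^2}\cdot4u(0)^2V(u).$$
The last factor equals $\frac23$ and $\frac{16}{27}$ for the B-splines $M_2$ and $M_4$ used in [20]. At equal Lipschitz constant, replacing $M_2$ by $u_*$ thus lowers the leading error by $13.6\%$. No other filter can gain a further $1.4\%$.

## 6 High Dimensions

We begin with an inequality which shows that the order $L^{-(d+1)}$ is optimal in every dimension.

**Lemma 6.1.** *Let $\Psi$ be radial and satisfy (A1) and (A2), and let $R=\Psi-\|\cdot\|\in L^1(\mathbb R^d)$. Then*
$$\eta(\rho):=1-k_d^{-1}\rho^{d+1}\hat R(\rho)\ge0\qquad\text{and}\qquad L(\Psi)\ge\frac4{dC_d}\int_0^\infty\eta(\rho)\,d\rho.\tag{6.1}$$
*In particular,*
$$\kappa_d\ge k_d\Big(\frac{4(d+1)}{d(d+2)C_d}\Big)^{d+1}>0.\tag{6.2}$$

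By scaling, $\kappa_d^{1/(d+1)}$ is the infimum of $L(\Psi)$ over all $\Psi\in\mathcal A_d$ with $B(\Psi)\le1$. By (6.2) and Example 4.3, it lies asymptotically between $2/\sqrt e$ and $2$. Neither bound is sharp.

**Theorem 6.2.** *We have*
$$\lim_{d\to\infty}\kappa_d^{1/(d+1)}=\sqrt{8/\pi}.$$
*More precisely, the following holds.*

*i) If $\Psi_d\in\mathcal C^1(\mathbb R^d)$ satisfy (A1), (A2) and $\int_{\mathbb R^d}\big|\Psi_d(x)-\|x\|\big|\,dx\le1$, then $\liminf_{d\to\infty}L(\Psi_d)\ge\sqrt{8/\pi}$.*

*ii) There are convex radial $\Psi_d\in\mathcal A_d$ with $B(\Psi_d)\le1$ and $L(\Psi_d)\to\sqrt{8/\pi}$.*

Note that part i) does not assume (A3). For part ii), we insert a suitable filter into Corollary 4.2. Given $\delta\in(0,1)$, define for $-1<\operatorname{Re}s<2$
$$\theta(s):=-\frac12\int_0^\infty e^{-(1+5\delta)a}\,\frac{\cosh\big(a(s-\frac12)\big)-1}{a^2\cosh(a/2)}\,da,\tag{6.3}$$
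and put
$$Q(z):=\frac{e^{n\theta(z/n)}}{(z+\delta n)(n+\delta n-z)}.$$
Then $Q(n-z)=Q(z)$. The two poles confine all saddle points of the inverse Mellin transform to a bounded interval. This allows us to prove positivity at all radii with a single estimate.

**Proposition 6.3.** *Let $\delta\in(0,1)$. For all sufficiently large $n$, there is a bounded continuous function $f=f_{n,\delta}\ge0$ on $[0,\infty)$ with*
$$\int_0^\infty f(r)\,r^{z-1}\,dr=\pi^{-z/2}\,\Gamma(\tfrac z2)\,Q(z),\qquad0<\operatorname{Re}z<(1+\delta)n.\tag{6.4}$$
*The function $f(\|\cdot\|)$ is integrable on $\mathbb R^n$ and equals its Fourier transform. Moreover,*
$$\lim_{\delta\to0}\,\lim_{n\to\infty}\frac{f_{n,\delta}(0)}{\int_0^\infty f_{n,\delta}(r)\,dr}=\sqrt{8/\pi}.\tag{6.5}$$

**Remark 6.4.** Consider the Huber function, which equals $\frac12(1+\|x\|^2)$ in the unit ball and $\|x\|$ outside. It satisfies (A2)–(A4), but not (A1), see [20, Cor. 3.5]. It has $BL^{d+1}=w_{d-1}/(d(d+1)(d+2))$, and the $(d+1)$-th root of this number is asymptotic to $\sqrt{2\pi e/d}$. At equal bias, conditional positive definiteness therefore costs a factor $(1+o(1))\frac2\pi\sqrt{d/e}$ in the Lipschitz constant. Table 1 lists the values in the three dimensions of Section 5.

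| $d$ | Huber function (violates (A1)) | $\kappa_d$ | Gaussian filter |
|---|---|---|---|
| $1$ | $0.333$ | in $(0.5681,\,0.576]$ | $0.637$ |
| $6$ | $0.0923$ | $3.078$ | $5.82$ |
| $22$ | $1.34\cdot10^{-5}$ | $5.14\cdot10^3$ | $1.16\cdot10^5$ |

*Table 1: Rounded values of $BL^{d+1}$.*

## 7 Conclusions

The error of order $L^{-2}$ of the smoothed distance kernels in [20] can be reduced to order $L^{-(d+1)}$, and no further within $\mathcal A_d$. We found the optimal constant exactly for $d=6$ and $d=22$, to within $1.4\%$ for $d=1$, and on the exponential scale as $d\to\infty$.

Its exact value remains open in all other dimensions. We also do not know the optimal constant among convex functions $\Psi$ in any fixed dimension, although Theorem 6.2 shows that convexity does not change the exponential rate.

## Appendix A: Proofs

We repeatedly use the identity
$$\frac1{\|x\|}=\int_0^\infty G_t(x)\,\frac{dt}{\sqrt t}.\tag{A.1}$$

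### Proofs from Section 2

**Proof of Lemma 2.2.** Let $\Psi$ be radial and of the form (2.1). By uniqueness, $A=aI$ and $\lambda$ is rotation invariant. If $L(\Psi)<\infty$, then $\Psi(x)-\Psi(0)\le\frac12L(\Psi)\|x\|^2$, since $\nabla\Psi(0)=0$. Fatou's lemma along the coordinate axes then gives $\int\|\omega\|^2d\lambda<\infty$.

Conversely, if this integral is finite, we may differentiate (2.1) twice. For every unit vector $v$,
$$|\partial_v^2\Psi(x)|=\Big|a+4\pi^2\int\langle v,\omega\rangle^2\cos2\pi\langle x,\omega\rangle\,d\lambda\Big|\le a+\frac{4\pi^2}d\int\|\omega\|^2\,d\lambda,$$
with equality at $x=0$. Hence the right-hand side equals $L(\Psi)=\psi''(0)$.

By rotation invariance, the cosine in (2.1) can be replaced by $\Omega_d(2\pi\|x\|\|\omega\|)$. Differentiation gives
$$\frac{\psi'(r)}r=a+\frac{4\pi^2}d\int\|\omega\|^2\,\Omega_{d+2}(2\pi r\|\omega\|)\,d\lambda(\omega)=\int_{[0,\infty)}\Omega_{d+2}(rt)\,dm(t).$$
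Here $m$ is the sum of $a\delta_0$ and the image of $\frac{4\pi^2}d\|\omega\|^2\lambda$ under $\omega\mapsto2\pi\|\omega\|$. Every finite positive measure $m$ on $[0,\infty)$ arises in this way, and $\psi'$ determines $\psi$ up to a constant. The claim follows from Schoenberg's theorem. ∎

### Proofs from Section 3

**Proof of Proposition 3.1.** Let $\varrho=\mu-\nu$ and $\alpha(z):=\int\varrho(y+z)\varrho(y)\,dy$. Then $\alpha$ is continuous, $|\alpha|\le\alpha(0)=\|\varrho\|_{L^2}^2$, and
$$\mathcal D^2_{\rm ND}(\mu,\nu)-\mathcal D^2_{\Psi_\varepsilon}(\mu,\nu)=\int\varepsilon R(z/\varepsilon)\,\alpha(z)\,dz=\varepsilon^{d+1}\int R(z)\,\alpha(\varepsilon z)\,dz.\tag{A.2}$$
This gives the inequality, and dominated convergence gives the limit.

For sharpness, let $\mu$ be the uniform density on the centered ball of radius $\rho$, and let $\nu=\mu(\cdot-b)$. As $\|b\|\to\infty$, the mixed terms vanish by (A4). Thus the quotient of (A.2) at $\varepsilon=1$ and $\|\varrho\|_{L^2}^2$ tends to
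$$\int R(z)\,\frac{(\mu*\mu)(z)}{(\mu*\mu)(0)}\,dz.$$
As $\rho\to\infty$, this tends to $B(\Psi)$ by monotone convergence. ∎

**Proof of Proposition 3.2.** Let $f=\operatorname{abs}*u$, so that $|f'|\le1$ and $f''=2u$. Conditions (A1), (A2) and (A4) hold by [20, Prop. 3.1 and Thm. 4.9]. The profile $\psi(r)=C_d^{-1}\mathbb Ef(r\xi_1)$ satisfies $|\psi'|\le C_d^{-1}\mathbb E|\xi_1|=1$ and $\psi''(0)=2u(0)/(dC_d)$. Together with (2.2), this proves i).

We have $f(s)-|s|=2\int_{|s|}^\infty(t-|s|)\,u(t)\,dt$. This function has compact support and integral $V(u)$, which proves ii).

For $d\ge2$, the density of $\xi_1$ is continuous at $0$, with value $\frac{d-1}2C_d$. Therefore
$$rR(r)=\frac r{C_d}\,\mathbb E\big[(f-\operatorname{abs})(r\xi_1)\big]\longrightarrow\frac{d-1}2V(u)\qquad\text{as }r\to\infty.$$
In particular, $rR(r)$ is bounded. Hence $\varepsilon^{-1}R(z/\varepsilon)$ is dominated by a multiple of the locally integrable function $1/\|z\|$, and the limit in iii) follows from (A.2). It is positive by (A.1), since $\hat G_t>0$. ∎

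### Proofs from Section 4

**Proof of Proposition 4.1.** i) By Lemma 2.2, $h$ is positive definite and $L(\Psi)=h(0)$. By (A3), $rg(r)=1-\psi'(r)\ge0$. By (A4), $R(r)=\int_r^\infty sg(s)\,ds$. Tonelli's theorem and $w_{d+1}=\frac{2\pi}dw_{d-1}$ yield
$$B(\Psi)=w_{d-1}\int_0^\infty r^{d-1}\int_r^\infty sg(s)\,ds\,dr=\frac{w_{d-1}}d\int_0^\infty s^{d+1}g(s)\,ds=\frac1{2\pi}\int_{\mathbb R^n}g.$$

ii) The function $sg(s)=1-sh(s)$ is continuous on $[0,\infty)$. It is integrable because $g\in L^1(\mathbb R^n)$. So $\psi$ is well defined, (A4) holds, and $\psi'(r)=rh(r)\le1$. Lemma 2.2 gives (A1) and (A2), and (4.1) follows as in i).

It remains to show that $rh(r)\ge-1$. This is clear if $h\ge0$, so let $n\ge8$. Restricting $h$ to $\mathbb R^8$, we can write $h(r)=\int\Omega_8(rt)\,dm(t)$ with a finite positive measure $m$.

Positive definiteness of $\Omega_8(\|\cdot\|)$, tested on the nine vertices of a regular simplex, gives $\Omega_8\ge-\frac18$. Further, $|\Omega_8(t)|=48|J_3(t)|/t^3\le48/t^3$. We use the first bound for $t\le8$ and the second for $t\ge8$, and obtain
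$$-\Omega_8(t)\le\frac{16}{64+t^2}=16\int_0^\infty e^{-64c}\,e^{-ct^2}\,dc.$$
For $X_c\sim\mathcal N(0,2cI_8)$, we have $e^{-ct^2}=\mathbb E\,\Omega_8(t\|X_c\|)$ and
$$\mathbb E\|X_c\|^{-1}=\frac{\Gamma(7/2)}{2\sqrt c\,\Gamma(4)}=\frac{5\sqrt\pi}{32\sqrt c}.$$
Since $h(s)\le1/s$, it follows that
$$-h(r)\le16\int_0^\infty e^{-64c}\,\mathbb E\,h(r\|X_c\|)\,dc\le\frac{5\sqrt\pi}{2r}\int_0^\infty e^{-64c}\,\frac{dc}{\sqrt c}=\frac{5\pi}{16r}<\frac1r.\qquad∎$$

**Proof of Corollary 4.2.** The function $h(r):=2\int_0^1u(rs)\,ds$ is nonnegative and positive definite on $\mathbb R^n$. We have $g(r)=\frac2r\int_r^\infty u(t)\,dt\ge0$, and Tonelli's theorem gives
$$\int_{\mathbb R^n}g=\frac2{n-1}\int_{\mathbb R^n}u(\|x\|)\,dx.$$
Now apply Proposition 4.1 ii). The resulting profile is $r+2\int_r^\infty(t-r)u(t)\,dt=(\operatorname{abs}*u)(r)$. It is convex and nondecreasing on $[0,\infty)$, so $\Psi$ is convex. ∎

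### Proofs from Section 5

**Proof of Theorem 5.1.** We may assume that $\Psi$ is radial and has finite bias. Let $h$ and $g$ be as in Proposition 4.1 i). For $s>0$ and $\omega\in\mathbb R^n$, Poisson summation gives
$$\sum_{x\in\Lambda}G_s(x)\cos2\pi\langle x,\omega\rangle=\sum_{y\in\Lambda^*}\hat G_s(y+\omega)\ge\hat G_s(\omega)=\int_{\mathbb R^n}G_s(x)\cos2\pi\langle x,\omega\rangle\,dx.$$
By Bochner's theorem, $h$ is a mixture of these cosines with a finite positive measure. Hence $\sum_{x\in\Lambda}G_s(x)h(x)\ge\int G_sh$. Using $h\le1/\|\cdot\|$, $g\ge0$ and (A.1), we conclude that
$$h(0)+\int_{\mathbb R^n}g\;\ge\;\int_{\mathbb R^n}\frac{G_s(x)}{\|x\|}\,dx-\sum_{x\in\Lambda\setminus\{0\}}\frac{G_s(x)}{\|x\|}\;=\;\int_0^\infty T_\Lambda(t+s)\,\frac{dt}{\sqrt t}.$$
As $s\to0$, the right-hand side tends to $Z(\Lambda)$ by dominated convergence. By (4.1), this proves (5.1).

For the second claim, apply (5.1) to $\Psi_\varepsilon$ and use
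$$\min_{\varepsilon>0}\Big(\frac L\varepsilon+2\pi B\,\varepsilon^{d+1}\Big)=\Big(\frac{BL^{d+1}}{\gamma_d}\Big)^{1/(d+2)}.\tag{A.3}$$
∎

**Proof of Theorem 5.2.** Poisson summation for $f_t$ gives $f_t(0)+\sum_{x\in\Lambda\setminus\{0\}}G_t(x)=\hat f_t(0)$. Equivalently,
$$f_t(0)+\int_{\mathbb R^n}(G_t-f_t)\,dx=T_\Lambda(t).\tag{A.4}$$
Both terms on the left are nonnegative, and $f_t$ is positive definite. Thus $|f_t|\le f_t(0)\le T_\Lambda(t)$. By dominated convergence,
$$h:=\int_0^\infty f_t\,\frac{dt}{\sqrt t}$$
is continuous, radial and positive definite. By (A.1), $g=\int_0^\infty(G_t-f_t)\,t^{-1/2}dt\ge0$. Integrating (A.4) against $t^{-1/2}dt$ yields $h(0)+\int g=Z(\Lambda)$. In particular, $h\in\mathcal H_n$.

Proposition 4.1 ii) now provides $\Psi\in\mathcal A_d$ with $L(\Psi)+2\pi B(\Psi)=Z(\Lambda)$. Hence $Z(\Lambda)>0$, and (A.3) gives $B(\Psi)L(\Psi)^{d+1}\le\gamma_dZ(\Lambda)^{d+2}$. Theorem 5.1 supplies the matching lower bound. ∎

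**Proof of Corollary 5.3.** For $d=1$, Proposition 3.2 gives $B(\Psi^u)L(\Psi^u)^2=4u(0)^2V(u)$. The lower bound is Theorem 5.1 with $\gamma_1=\frac2{27\pi}$. Finally, $\hat u_*=\hat k^2\ge0$, $u_*(0)=\int k^2=\frac35$ and $V(u_*)=2V(k)=\frac25$. ∎

### Proofs from Section 6

**Proof of Lemma 6.1.** Let $\varphi\in\mathcal C_c^\infty(\mathbb R^d\setminus\{0\})$. We compute $\int\Psi\hat\varphi$ once from (2.1) and once from $\Psi=\|\cdot\|+R$, and obtain
$$\int\varphi\,d\lambda=\int\varphi(\omega)\big(k_d\|\omega\|^{-d-1}-\hat R(\omega)\big)\,d\omega.$$
Thus $\lambda$ has the continuous density $k_d\|\omega\|^{-d-1}\eta(\|\omega\|)$, which must be nonnegative. Inserting it into (2.2) gives (6.1).

If $\Psi\in\mathcal A_d$, then $|\hat R|\le B:=B(\Psi)$. Therefore
$$\int_0^\infty\eta\ge\int_0^\infty\big(1-B\rho^{d+1}/k_d\big)_+\,d\rho=\frac{d+1}{d+2}\Big(\frac{k_d}B\Big)^{1/(d+1)},$$
and (6.2) follows. ∎

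**Proof of Theorem 6.2 i).** We may assume that $\Psi_d$ is radial and, after passing to a subsequence, that $L(\Psi_d)\le2$. Throughout, $C$ and the $\mathcal O$-constants are absolute. Put $D:=d+1$ and $v(s):=\eta(\sqrt d\,s)\ge0$. By (6.1),
$$L(\Psi_d)\ge\big(\sqrt{8\pi}+o(1)\big)\int_0^\infty v(s)\,ds.$$
So $\int_0^\infty v\le C$, and it suffices to prove that $\liminf_d\int_0^\infty v\ge1/\pi$.

*1. A Mellin transform with one pole.* For fixed $d$, the function $(1-v(s))s^{-D}$ is bounded. Hence
$$W(z):=\frac1{1-z}-\int_0^1(1-v(s))\,s^{-z}\,ds+\int_1^\infty v(s)\,s^{-z}\,ds$$
is defined for $0\le\operatorname{Re}z\le D$, $z\ne1$. The function $F(z):=\frac{z-1}{z+1}W(z)$ is bounded and continuous on this closed strip and holomorphic in its interior. Moreover,
$$W(z)=\begin{cases}\displaystyle\int_0^\infty v(s)\,s^{-z}\,ds,&0\le\operatorname{Re}z<1,\\[2ex]\displaystyle-\int_0^\infty(1-v(s))\,s^{-z}\,ds,&1<\operatorname{Re}z\le D,\end{cases}\tag{A.5}$$
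where both integrals converge absolutely. In particular, $|F|\le C$ on $\operatorname{Re}z=0$.

*2. The right edge of the strip.* On the unit ball $U$, the oscillation of $R$ is at most $1+L(\Psi_d)\le3$. Since $\|R\|_{L^1}\le1$, we get $\sup_U|R|\le3+1/|U|$. Together with $\int_U\|x\|^{-1}dx=\frac d{d-1}|U|$ and $|U|\le6$, this gives
$$\int_{\mathbb R^d}\frac{|R(x)|}{\|x\|}\,dx\le C.$$

Let $y\in\mathbb R$ and $a:=d-1+iy$. By (A.5) and the definition of $\eta$,
$$W(D+iy)=-\pi^2C_d\,d^{(d+iy)/2}\int_{\mathbb R^d}\hat R(\omega)\,\|\omega\|^{-a}\,d\omega.$$
We integrate the identity $\int\hat R\,G_t=t^{-d/2}\int R\,G_{1/t}$ against $t^{a/2-1}dt$. By the absolute convergence just established, Fubini's theorem applies and gives
$$\int_{\mathbb R^d}\hat R(\omega)\,\|\omega\|^{-a}\,d\omega=\pi^{a-\frac d2}\,\frac{\Gamma(\frac{1-iy}2)}{\Gamma(\frac{d-1+iy}2)}\int_{\mathbb R^d}R(x)\,\|x\|^{-1+iy}\,dx.$$
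Binet's formula implies $\big|\frac{\Gamma'}{\Gamma}(z)-\log z\big|\le1/\operatorname{Re}z$ for $\operatorname{Re}z>0$. Therefore
$$\log\Big|\frac{\Gamma(\frac{d-1+iy}2)}{\Gamma(\frac{1+iy}2)}\Big|\ge\int_{1/2}^{(d-1)/2}\log\big|x+\tfrac{iy}2\big|\,dx-\log d.$$
We substitute $y=D\tau$ and $x=Dt/2$. Uniformly in $\tau\in\mathbb R$, we obtain
$$\log|F(D+iD\tau)|\le D\,b_D(\tau)+\mathcal O(\log d),\qquad b_D(\tau):=\frac12\log2\pi-\frac12\int_{1/D}^{1-2/D}\log|t+i\tau|\,dt.$$
Let $b(\tau)$ be the same expression with the integral taken over $[0,1]$.

*3. The interior of the strip.* For $0<\sigma<1$, the function
$$P_\sigma(\tau):=\frac{\sin\pi\sigma}{2(\cosh\pi\tau+\cos\pi\sigma)}$$
has integral $\sigma$. The Poisson inequality for bounded holomorphic functions in a strip [22, Ch. V, Lem. 4.2] states that
$$\log|F(\sigma D+iD\tau_0)|\le\int P_{1-\sigma}(\tau-\tau_0)\log|F(iD\tau)|\,d\tau+\int P_\sigma(\tau-\tau_0)\log|F(D+iD\tau)|\,d\tau.$$
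Both $P_\sigma$ and $b_D$ are even and decreasing in $|\tau|$, so their convolution is largest at $\tau_0=0$. Also $|W|\le2|F|$ for $\operatorname{Re}z\ge3$. For fixed $\sigma$, dominated convergence thus gives
$$\limsup_{d\to\infty}\frac1D\log\sup_{\operatorname{Re}z=\sigma D}|W(z)|\le\int P_\sigma(\tau)\,b(\tau)\,d\tau.\tag{A.6}$$

As $\sigma\to0$, the functions $P_\sigma/\sigma$ converge to the logistic density $P(\tau):=\frac\pi4\cosh^{-2}(\frac{\pi\tau}2)$. For $\sigma\le\frac12$, they are dominated by $\pi/(2\cosh\pi\tau)$. For $t>0$, we have
$$\int P(\tau)\log|t+i\tau|\,d\tau=\frac{\Gamma'}{\Gamma}\Big(\frac{t+1}2\Big)+\log2.$$
Indeed, both sides are $\log t+o(1)$ as $t\to\infty$. Since $\int P(\tau)\cos(a\tau)\,d\tau=a/\sinh a$, both have the derivative
$$\int_0^\infty e^{-ta}\frac a{\sinh a}\,da=2\sum_{j\ge0}(t+2j+1)^{-2}.$$
Integration over $t\in[0,1]$ gives $2\log\frac{\Gamma(1)}{\Gamma(1/2)}+\log2=\log\frac2\pi$. Hence $\int Pb=\log\pi$.

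Now fix $0<c<1/\pi$, and choose $\sigma$ so small that $\sigma^{-1}\int P_\sigma b<-\log c$. By (A.6),
$$\sup_{\operatorname{Re}z=\sigma D}|W(z)\,c^z|\longrightarrow0\qquad\text{as }d\to\infty.\tag{A.7}$$

*4. The residue.* Fix $m\ge1$. The Mellin transform of $(1-s^m)_+$ is $\frac m{z(z+m)}$. By Mellin inversion, Fubini's theorem and (A.5),
$$\int_0^\infty v(s)\,ds\ge\int_0^\infty v(s)\big(1-(s/c)^m\big)_+\,ds=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{m\,W(z)\,c^z}{z(z+m)}\,dz.$$
Since $W$ is bounded away from its pole, we may shift the contour to $\operatorname{Re}z=\sigma D$. The pole at $z=1$ contributes $\frac{cm}{m+1}$, and the new integral tends to zero by (A.7). Thus $\liminf_d\int_0^\infty v\ge\frac{cm}{m+1}$. Letting $m\to\infty$ and $c\to1/\pi$ completes the proof. ∎

**Proof of Proposition 6.3.** Here $c,C>0$ depend only on $\delta$, and we assume $\delta n>1$. We write the right-hand side of (6.4) as $N_1(z)N_2(z)$, where
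$$N_1(z):=\frac{\pi^{-z/2}\,\Gamma(\frac z2)}{\Gamma(\frac z2+\delta n)},\qquad N_2(z):=\Gamma(\tfrac z2+\delta n)\,Q(z).$$
By the beta integral, $N_1$ is the Mellin transform of the bounded continuous function
$$\varphi_1(r):=\frac2{\Gamma(\delta n)}\,(1-\pi r^2)_+^{\delta n-1}\ge0.$$
The first two steps show that $N_2$ is the Mellin transform of a positive function.

*1. Decay on vertical lines.* On the strip $-\delta\le\operatorname{Re}s\le1+\delta$, define
$$\phi(s):=\tfrac1n\log\Gamma\big(\tfrac n2(s+2\delta)\big)+\theta(s),\qquad\text{so that}\qquad N_2(ns)=\frac{e^{n\phi(s)}}{n^2(s+\delta)(1+\delta-s)}.$$
From $(\log\Gamma)''(z)=\int_0^\infty\frac{xe^{-xz}}{1-e^{-x}}\,dx$, we get
$$\phi''(s)=\frac12\int_0^\infty\Big(j(a)\,e^{-a(s+2\delta)}-e^{-(1+5\delta)a}\,\frac{\cosh(a(s-\frac12))}{\cosh(a/2)}\Big)\,da,\tag{A.8}$$
where $j(a):=\frac{2a/n}{1-e^{-2a/n}}\in[1,1+a]$.

For real $\sigma\in[-\delta,1+\delta]$, let $v_\sigma(a)$ be the integrand in (A.8) at $s=\sigma$, including the factor $\frac12$. Since $\cosh(a(\sigma-\frac12))\le e^{\delta a}\cosh(a/2)$, we have
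$$v_\sigma(a)\ge\tfrac12\big(e^{-(1+3\delta)a}-e^{-(1+4\delta)a}\big)>0.$$
Consequently, $c\le\phi''(\sigma)\le C$. Differentiating (A.8) shows that $|\phi'''|\le C$ on the whole strip.

Moreover, $\operatorname{Re}\phi''(\sigma+it)=\int_0^\infty v_\sigma(a)\cos(at)\,da$. Integrating twice in $t$ gives
$$\phi(\sigma)-\operatorname{Re}\phi(\sigma+it)=\int_0^\infty\frac{1-\cos at}{a^2}\,v_\sigma(a)\,da\ge c\min(t^2,1).\tag{A.9}$$
For the last inequality, it suffices to integrate over $a\in[1,2]$.

*2. Positivity.* By (A.9), $N_2(z)$ decays at least like $|z|^{-2}$ in the strip. Hence
$$\varphi_2(r):=\frac1{2\pi i}\int_{\operatorname{Re}z=n\sigma}N_2(z)\,r^{-z}\,dz,\qquad r>0,$$
is real, continuous and independent of $\sigma\in(-\delta,1+\delta)$. It is bounded by a multiple of $r^{-n\sigma}$ for each such $\sigma$. Its Mellin transform is therefore $N_2$ on $-\delta n<\operatorname{Re}z<(1+\delta)n$.

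Fix $r>0$. The positive function $\sigma\mapsto N_2(n\sigma)r^{-n\sigma}$ tends to infinity at both ends of $(-\delta,1+\delta)$. Let $\sigma$ be a minimizer, and put
$$p:=\sigma+\delta,\qquad q:=1+\delta-\sigma,\qquad\beta:=\min(p,q).$$
Stationarity means that $n\phi'(\sigma)-n\log r=\frac1p-\frac1q$. On this contour, $\varphi_2(r)$ is therefore a positive multiple of $I:=\frac1{2\pi}\int_{\mathbb R}\chi(t)\chi_1(t)\,dt$, where
$$\chi(t):=e^{n(\phi(\sigma+it)-\phi(\sigma)-it\phi'(\sigma))},\qquad\chi_1(t):=\frac{e^{it(1/p-1/q)}}{(1+it/p)(1-it/q)}.$$

Let $I_0$ be the same integral with $\chi$ replaced by $\chi_0(t):=e^{-n\phi''(\sigma)t^2/2}$. The product $\chi_0\chi_1$ is the characteristic function of
$$X+\frac{Y_1-1}q-\frac{Y_2-1}p,$$
where $X\sim\mathcal N(0,n\phi''(\sigma))$, the variables $Y_1,Y_2$ are standard exponential, and all three are independent. So $I_0$ is the value at $0$ of a centered log-concave density with variance $n\phi''(\sigma)+p^{-2}+q^{-2}$. A log-concave density on $\mathbb R$ with mean zero and variance one is at least $\frac18$ at the origin [13, Lem. 5.5]. Hence
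$$I_0\ge c\min(n^{-1/2},\beta).$$

For $|t|\le1$, Taylor's formula, (A.9) and the inequality $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ give
$$|\chi(t)-\chi_0(t)|\le Cn|t|^3e^{-cnt^2}.$$
Since $|\chi_1(t)|\le\min(1,\beta/|t|)$, this range contributes at most $C\min(n^{-1},\beta n^{-1/2})$ to $|I-I_0|$.

For $|t|\ge1$, we have $|\chi|,|\chi_0|\le e^{-cn}$ and $|\chi_1(t)|\le pq/t^2\le3\beta/t^2$. This range contributes at most $C\beta e^{-cn}$. As $\beta\le\frac32$, we arrive at
$$|I-I_0|\le Cn^{-1/2}\min(n^{-1/2},\beta).$$
None of the constants depends on $r$. Thus $\varphi_2>0$ on $(0,\infty)$ for all $n\ge n_0(\delta)$.

*3. The function $f$.* Define
$$f(r):=\int_0^\infty\varphi_1(r/s)\,\varphi_2(s)\,\frac{ds}s,\qquad r\ge0.$$
Since $\int_0^\infty\varphi_2(s)\frac{ds}s=N_2(0)<\infty$, the function $f$ is bounded, continuous and nonnegative. Its value at the origin is $f(0)=\varphi_1(0)N_2(0)=2Q(0)$. Fubini's theorem gives (6.4). The case $z=n$ shows that $f\in L^1(\mathbb R^n)$, and the case $z=1$ gives $\int_0^\infty f=Q(1)$.

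Let $\Theta(t):=\int_{\mathbb R^n}fG_t$. For $0<\operatorname{Re}z<n$, (6.4) yields
$$\int_0^\infty\Theta(t)\,t^{z/2-1}\,dt=w_{n-1}\,\pi^{-n/2}\,\Gamma(\tfrac z2)\,\Gamma(\tfrac{n-z}2)\,Q(n-z).$$
The right-hand side is invariant under $z\mapsto n-z$. By injectivity of the Mellin transform,
$$\Theta(t)=t^{-n/2}\,\Theta(1/t)=\int_{\mathbb R^n}\hat f\,G_t\qquad\text{for all }t>0.$$
So the bounded continuous radial function $f-\hat f$ integrates to zero against every $G_t$. Injectivity of the Laplace transform gives $f=\hat f$.

*4. The limit.* As $n\to\infty$,
$$\frac{f(0)}{\int_0^\infty f}=\frac{2Q(0)}{Q(1)}\longrightarrow2e^{-\theta'(0)},\qquad\theta'(0)=\frac12\int_0^\infty e^{-(1+5\delta)a}\tanh(a/2)\,\frac{da}a.$$
We have $e^{-a}\tanh(a/2)=\sum_{l\ge1}(-1)^{l-1}(e^{-la}-e^{-(l+1)a})$, and the partial sums are dominated by the first term. Frullani's integral and Wallis' product give
$$\lim_{\delta\to0}\theta'(0)=\frac12\sum_{l\ge1}(-1)^{l-1}\log\frac{l+1}l=\frac12\log\frac\pi2.$$
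This proves (6.5). ∎

**Proof of Theorem 6.2 ii).** By (6.5), we can choose $\delta_n\to0$ so slowly that $f=f_{n,\delta_n}$ exists for all large $n$ and $f(0)/\int_0^\infty f\to\sqrt{8/\pi}$. Put
$$u(t):=\frac{f(|t|)}{2\int_0^\infty f}.$$
Since $\hat f=f\ge0$ on $\mathbb R^n$, the function $u(\|\cdot\|)$ is positive definite and has integral $u(0)$ over $\mathbb R^n$. Corollary 4.2 yields a convex radial $\Psi_d\in\mathcal A_d$ with
$$L(\Psi_d)=2u(0)\longrightarrow\sqrt{8/\pi},\qquad B(\Psi_d)=\frac{L(\Psi_d)}{2\pi(d+1)}.$$
In particular, $B(\Psi_d)\le1$ for large $d$. In the finitely many remaining dimensions, we take $\Psi^{\rm G}$. Together with part i), this proves that $\kappa_d^{1/(d+1)}\to\sqrt{8/\pi}$. ∎
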